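# Normalized Flat Minima Revisited: A Short Proof of the Normalized Sharpness Bound by Rounding Variances Upward

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normalized sharpness is a measure of flatness designed to be insensitive to the rescaling of a network's nodes. Tsuzuku, Sato and Sugiyama linked it to generalization by a PAC-Bayesian theorem, whose proof follows the error of a discretized optimization problem through a long case analysis. We first prove this theorem in a few lines, by doubling a single variance. The constant term, originally linear in the number of nodes, becomes doubly logarithmic. We then give a second short proof that keeps a node-wise posterior, bounds its curvature cost, and recovers the original explicit constants.

## 1. Introduction

Flat minima of the training loss have long been expected to generalize well (Hochreiter & Schmidhuber, 1997). However, the usual measures of flatness can be changed at will by rescalings that preserve the function a network computes (Dinh et al., 2017). Tsuzuku et al. (2020), hereafter TSS, responded by giving each row and each column of a weight matrix its own noise scale. Their main result, Theorem 6.1, bounds the generalization gap of a Gaussian posterior by the resulting *normalized sharpness*.

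The proof occupies their Eqs. (90)–(186). It minimizes a sum of two terms over finite grids, compares the result with the continuous minimum, and then estimates how the sum splits at the grid minimizer. These steps can be avoided. When the prior and the posterior share a covariance, larger variances can only decrease the Kullback–Leibler (KL) divergence. One can therefore choose the variances first and round them upward afterwards.

Our contributions are the following.

- We prove the theorem, with smaller coefficients, from a union bound over one integer.
- We prove a stronger version, in which the posterior is node-wise and its curvature cost is bounded, from one entrywise rounding inequality.

We begin with the PAC-Bayesian inequality and the theorem to be proved (Sec. 3). The single-scale proof follows (Sec. 4). We then distinguish two formulas for normalized sharpness that TSS treat as equal (Sec. 5), and prove the node-wise version for both (Sec. 6). Finally, we compare the arguments (Sec. 7). All proofs are in Appendix B.

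**Remark:** Lemma 3.1 and Prop. 4.1 (Appendices B.1 and B.2) form a complete proof of the theorem. Their only external input is the standard inequality (1), from which TSS also start.

## 2. Related work

Langford & Caruana (2002) selected the variance of a Gaussian prior after training, by a union bound over a geometric grid. Dziugaite & Roy (2017) and Foret et al. (2021) applied this device to flat minima. Lemma 3.1 and our use of geometric grids come from that line of work. What Sec. 4 adds is the observation that the device already yields the theorem of TSS.

Products of row and column variances, and their discretization, are due to Tsuzuku et al. (2019; 2020). We borrow both ideas in Sec. 6 and replace the analysis. The 2019 preprint defines normalized sharpness by a variational problem, whereas the 2020 paper uses a reduced formula. Ibayashi et al. (2021) evaluated the two versions separately in experiments. Sec. 5 shows that the difference also matters for the bounds.

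Other treatments of rescaling include adaptive sharpness (Kwon et al., 2021) and PAC-Bayesian bounds optimized over node-wise rescalings (Rouchouse et al., 2025). They concern different complexity measures. We know of no earlier proof of the theorem of TSS besides their own.

## 3. Normalized sharpness from PAC-Bayesian perspective

### 3.1. PAC-Bayesian bound for finitely many covariances

Let $\mathcal S$ consist of $m$ independent samples from $\mathcal D$, and let $\ell(z,\theta)\in[0,1]$ be a measurable loss with $\theta\in\mathbb R^n$. We write $\mathcal L_{\mathcal D}$ and $\mathcal L_{\mathcal S}$ for the expected and the training loss, and $\mathcal L_{\mathcal D}(\mathbb Q)$ and $\mathcal L_{\mathcal S}(\mathbb Q)$ for their averages over $\theta\sim\mathbb Q$.

Fix a prior $\mathbb P$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every distribution $\mathbb Q$ satisfies

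$$
\mathcal L_{\mathcal D}(\mathbb Q)\le \mathcal L_{\mathcal S}(\mathbb Q)+\frac{\mathrm{KL}[\mathbb Q\,\|\,\mathbb P]+\ln(1/\delta)}{\lambda}+\frac{\lambda}{2m}. \tag{1}
$$

This is Catoni's bound. Alquier (2024, Theorem 2.1) proves it with the smaller last term $\lambda/(8m)$.

From now on, a finite set $\Lambda\subset(0,\infty)$ and numbers $\delta\in(0,1)$, $\epsilon\in(0,0.1]$ and $b,M,R>0$ are fixed independently of $\mathcal S$.

**Lemma 3.1.** *For each $\lambda\in\Lambda$, let $\mathcal C_\lambda$ be a finite set of positive definite matrices, independent of $\mathcal S$. With probability at least $1-\delta$, for all $\lambda\in\Lambda$, $\Sigma\in\mathcal C_\lambda$ and $\bar\theta\in\mathbb R^n$, the Gaussian $\mathbb Q=\mathcal N(\bar\theta,\Sigma)$ satisfies*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le \mathcal L_{\mathcal S}(\mathbb Q)+\frac1\lambda\left(\frac12\bar\theta^\top\Sigma^{-1}\bar\theta+\ln\frac{|\Lambda||\mathcal C_\lambda|}{\delta}\right)+\frac{\lambda}{2m}. \tag{2}
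$$

### 3.2. The normalized sharpness bound

As in TSS, the parameters are the entries of $d$ weight matrices $W^{(l)}$ of size $h_1^{(l)}\times h_2^{(l)}$. The average width $h$ is defined by $hd=\max\{\sum_l h_1^{(l)},\sum_l h_2^{(l)}\}$. Thus the matrices have at most $2hd$ rows and columns in total, and $hd\le n\le(hd)^2$.

Let $\bar\theta$ be the trained parameters, and let $f\in\mathbb R^n$ be a vector of curvatures. TSS take $f$ to be a clipped estimate of the Hessian diagonal, but we allow any choice. We call $(\bar\theta,f)$ *admissible* if $\|\bar\theta\|_\infty\le b$ and $f\in[0,M]^n$. Both vectors may depend on $\mathcal S$.

Let $F^{(l)}$ and $U^{(l)}$ hold the numbers $f_k$ and $\bar\theta_k^2$ belonging to $W^{(l)}$. With $\mathrm e^{[\cdot]}$ the entrywise exponential, normalized sharpness is

$$
\mathrm{NS}=\sum_{l=1}^d\ \min_{\gamma\in[-R,R]^{h_1^{(l)}}}\sqrt{(\mathrm e^{[\gamma]})^\top F^{(l)}(U^{(l)})^\top \mathrm e^{[-\gamma]}}. \tag{3}
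$$

**Theorem 3.2** (Theorem 6.1 of TSS). *With probability at least $1-\delta$, for every $\lambda\in\Lambda$ and every admissible $(\bar\theta,f)$, there is a Gaussian $\mathbb Q=\mathcal N(\bar\theta,\Sigma)$ with $\|\Sigma\|_{\mathrm F}=O(\lambda^{-1/2})$ such that*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le \mathcal L_{\mathcal S}(\mathbb Q)+\frac{\mathrm{NS}}{\sqrt\lambda}+\frac{\Xi}{\lambda}+\frac{\lambda}{2m},
\qquad \Xi=\tilde O(hd)\cdot C_{\epsilon,\delta,M,b,R,|\Lambda|}. \tag{4}
$$

We have corrected two misprints. The stray $\gamma'$ in their Eq. (33) is read as $\gamma$, as in their Eq. (35). The number $b$ bounds absolute values, as in their Eq. (127).

The $O(\cdot)$ refers to $\lambda$ alone: $\|\Sigma\|_{\mathrm F}\le C\lambda^{-1/2}$, where $C$ may depend on the trained network but not on $\lambda$ or $\Lambda$. In both of our proofs, $C$ is also independent of $m$ unless $\mathrm{NS}=0$. The posterior is defined for every sample, whether or not the high-probability event occurs.

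## 4. PAC-Bayes with a single scale

We start from the covariance $\lambda^{-1/2}I$ and double it until the KL term falls below a target. The bound on the weights limits the number of doublings to

$$
K=\left\lceil\log_2\max\{1,\,nb^2\sqrt\lambda\}\right\rceil .
$$

**Proposition 4.1.** *With probability at least $1-\delta$, for every $\lambda\in\Lambda$, every $\bar\theta$ with $\|\bar\theta\|_\infty\le b$ and every $T\ge0$, there is a Gaussian $\mathbb Q=\mathcal N(\bar\theta,\sigma^2I)$ such that*

$$
\sigma^2\le\frac1{\sqrt\lambda}\max\left\{1,\ \frac{2\|\bar\theta\|_2^2}{T+(2m)^{-1/2}}\right\} \tag{5}
$$

*and*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le \mathcal L_{\mathcal S}(\mathbb Q)+\frac{T}{2\sqrt\lambda}+\frac{\Xi_{\mathrm{one}}}{\lambda}+\frac{\lambda}{2m},
\qquad \Xi_{\mathrm{one}}=\frac12+\ln\frac{(K+1)|\Lambda|}{\delta}. \tag{6}
$$

The statement is uniform in $T$, so we may take $T=\mathrm{NS}$. Since $\|\sigma^2I\|_{\mathrm F}=\sqrt n\,\sigma^2$, **this proves Theorem 3.2**. The coefficient of $\mathrm{NS}$ is halved, and the constant term is doubly logarithmic in $hd$ and $\lambda$.

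Because $T$ is arbitrary, Theorem 3.2 does not by itself single out normalized sharpness. A smaller $T$ requires more noise, which may increase $\mathcal L_{\mathcal S}(\mathbb Q)$. The construction of TSS is meant to control that increase to second order, although their theorem does not record this. The next two sections show that this further property also has a short proof.

## 5. Two forms of normalized sharpness

Call a diagonal covariance *node-wise* if the variance of each $W^{(l)}_{ij}$ is a product $p^{(l)}_iq^{(l)}_j$ of positive row and column factors. A *profile* is the vector $v\in\mathbb R_{>0}^n$ of such variances, with all row factors in $[e^{-R},e^R]$. Positive multiples of profiles are profiles. Define

$$
A(v)=\sum_k f_kv_k,\qquad B(v)=\sum_k\frac{\bar\theta_k^2}{v_k},\qquad
\mathrm{NS}^*=\frac12\inf_{v\text{ a profile}}\bigl(A(v)+B(v)\bigr). \tag{7}
$$

Here $A(v)/2$ is the curvature cost of the noise, and $B(v)/2$ is the KL divergence. The quantity $\mathrm{NS}^*$ is the variational form with which TSS compute.

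Within one layer, put $a_j=\sum_i p_iF_{ij}$ and $u_j=\sum_i U_{ij}/p_i$. Using $\inf_{q>0}(aq+u/q)=2\sqrt{au}$ in (7), and $p=\mathrm e^{[\gamma]}$ in (3), we obtain

$$
\mathrm{NS}^*=\sum_l\min_p\sum_j\sqrt{a_ju_j},\qquad
\mathrm{NS}=\sum_l\min_p\sqrt{\sum_j a_ju_j}.
$$

Comparing the $\ell_1$ and $\ell_2$ norms gives

$$
\mathrm{NS}\le\mathrm{NS}^*\le\sqrt{\max\nolimits_l h_2^{(l)}}\ \mathrm{NS}. \tag{8}
$$

The two forms differ. For one layer with $F=U=I_h$, we have $\mathrm{NS}=\sqrt h$ and $\mathrm{NS}^*=h$.

TSS identify them in passing from their Eq. (153) to (154), and from (185) to (186). Their argument therefore supports Theorem 3.2 only with $\mathrm{NS}^*$ in place of $\mathrm{NS}$. Prop. 4.1 shows that the theorem is nevertheless true as stated.

Their intermediate Proposition 6.1 does need $\mathrm{NS}^*$. For a smooth loss, let $H$ be the Hessian of $\mathcal L_{\mathcal S}$ at $\bar\theta$, let $f$ be its diagonal, and set

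$$
\mathcal E(\mathbb Q)=\mathcal L_{\mathcal S}(\mathbb Q)-\mathcal L_{\mathcal S}(\bar\theta)-\tfrac12\,\mathbb E_{\theta\sim\mathbb Q}\bigl[(\theta-\bar\theta)^\top H(\theta-\bar\theta)\bigr].
$$

That proposition asserts that, with high probability, some $\mathbb Q$ satisfies

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\bar\theta)+\mathcal E(\mathbb Q)+(1+\epsilon)^2\frac{\mathrm{NS}}{\sqrt\lambda}+\frac{\tilde O(hd)}{\lambda}+\frac\lambda{2m}. \tag{9}
$$

**Proposition 5.1.** *For every $h$ divisible by $4$, there is a learning problem with one $h\times h$ weight matrix, a smooth loss and $m=h^2/8$, for which the following holds with probability at least $3/4$. The training loss has a minimizer $\bar\theta$ with $\|\bar\theta\|_\infty=\pi/2$, $f\in[0,1/2]^n$ and $\mathrm{NS}\le2\sqrt h$, and every $\mathbb Q$ with finite second moments satisfies*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\ge\mathcal L_{\mathcal S}(\bar\theta)+\mathcal E(\mathbb Q)+\tfrac14 .
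$$

With $\lambda=h^{3/2}$, the last three terms of (9) tend to zero as $h\to\infty$. Hence (9) can fail for trained weights. None of our other results relies on this example.

## 6. PAC-Bayes with node-wise scales

We round every profile, so there is no need to examine which one is optimal. Put

$$
\rho=(1+\epsilon)^2,\quad \alpha=\frac{\epsilon hd}{n},\quad s=\frac{b}{\sqrt{M\lambda}},\quad
\omega=\max\left\{1,\frac{b\sqrt{M\lambda}}{\alpha}\right\},\quad L=R+\ln\omega .
$$

These choices ensure that

$$
s\omega\ge\frac{b^2}{\alpha},\qquad \frac s\omega\le\frac{\alpha}{M\lambda}. \tag{10}
$$

Thus variances above $s\omega$ contribute little to the KL term, and variances below $s/\omega$ contribute little to the curvature cost. The rounding has to be accurate only between these two levels.

**Lemma 6.1.** *For each $\lambda$, there is a set $\mathcal C_\lambda$ of at most $\bigl(L/\ln(1+\epsilon)+2\bigr)^{2hd}$ node-wise covariances, independent of $\mathcal S$, such that every profile $v$ has some $\Sigma\in\mathcal C_\lambda$ with*

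$$
\min\{v_k,\ s\omega\}\le\Sigma_{kk}\le\rho^2\max\{v_k,\ s/\omega\}\qquad\text{for all }k. \tag{11}
$$

Summing over $k$, the left inequality bounds the KL term and the right one bounds the curvature cost. This gives the following theorem.

**Theorem 6.2.** *With probability at least $1-\delta$, for every $\lambda\in\Lambda$, every admissible $(\bar\theta,f)$ and each $T\in\{\mathrm{NS},\mathrm{NS}^*\}$, there is a node-wise $\Sigma$ with $\|\Sigma\|_{\mathrm F}=O(\lambda^{-1/2})$ such that $\mathbb Q=\mathcal N(\bar\theta,\Sigma)$ satisfies*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le \mathcal L_{\mathcal S}(\mathbb Q)+\frac{T}{2\sqrt\lambda}+\frac{\Xi_{\mathrm{node}}}{\lambda}+\frac{\lambda}{2m} \tag{12}
$$

*and*

$$
\frac12\sum_k f_k\Sigma_{kk}\le(1+\epsilon)^5\left(\frac{\kappa\,\mathrm{NS}^*}{2\sqrt\lambda}+\frac{\epsilon hd}{\lambda}\right). \tag{13}
$$

*Here $\kappa=\mathrm{NS}^*/T$, with $\kappa=1$ if both vanish, and*

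$$
\Xi_{\mathrm{node}}=\epsilon hd+2hd\ln\left(\frac{L}{\ln(1+\epsilon)}+2\right)+\ln\frac{|\Lambda|}{\delta}. \tag{14}
$$

The choice $T=\mathrm{NS}$ gives a second proof of Theorem 3.2, independent of Sec. 4.

The choice $T=\mathrm{NS}^*$ has $\kappa=1$. When $f$ is the Hessian diagonal, (12) and (13) combine to give

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\bar\theta)+\mathcal E(\mathbb Q)+(1+\epsilon)^5\frac{\mathrm{NS}^*}{\sqrt\lambda}+\frac{\Xi_{\mathrm{node}}+2\epsilon hd}{\lambda}+\frac\lambda{2m}.
$$

After decreasing $\epsilon$, this is (9) with $\mathrm{NS}^*$ in place of $\mathrm{NS}$. It is the corrected form of Proposition 6.1 of TSS.

## 7. Comparison with the original proof

The original argument has three stages after the union bound:

1. It compares the grid minimum with the continuous minimum, by three cases for the columns and a separate estimate for the rows (their Eqs. (103)–(151)).
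2. It shows, by three further cases, that the curvature term takes nearly half of that minimum (Eqs. (155)–(182)).
3. It cancels the curvature term against the second-order remainder (Eqs. (183)–(186)).

Prop. 4.1 needs none of these stages, nor any row or column scales. In Theorem 6.2, inequality (11) replaces the first stage. The second disappears because we set the size of the KL term before rounding, by multiplying the profile by a constant. The third disappears because the remainder is never introduced.

The shorter route loses nothing in the constants. The explicit bound in their Eq. (186) has coefficient $(1+5\epsilon+4\epsilon^2+\epsilon^3)/2$ on the sharpness term, where ours is $1/2$. When $b\sqrt{M\lambda}\ge\alpha$, for instance when $b,M,\lambda\ge1$, their constant term is exactly (14) with $\epsilon hd$ replaced by the larger $(3\epsilon+3\epsilon^2+\epsilon^3)hd/2$.

## 8. Conclusion

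The normalized sharpness bound follows from the basic PAC-Bayesian inequality and a union bound over the number of times one variance is doubled. Row and column scales enter only when the curvature cost is to be bounded as well, and then one rounding inequality suffices. For that purpose, the appropriate measure is the variational form $\mathrm{NS}^*$.

## A. Notation

| Symbol | Meaning |
|---|---|
| $m$, $n$ | numbers of samples and of parameters |
| $d$, $h$ | number of weight matrices and average width |
| $\bar\theta$, $f$ | trained parameters and curvatures |
| $b$, $M$ | bounds on the entries of $\bar\theta$ and of $f$ |
| $v$ | profile, with row factors in $[e^{-R},e^R]$ |
| $A(v)$, $B(v)$ | twice the curvature cost and twice the KL term |
| $\mathrm{NS}$, $\mathrm{NS}^*$ | the forms (3) and (7) of normalized sharpness |

## B. Proofs

### B.1. Lemma 3.1

For each $\lambda\in\Lambda$ and $\Sigma\in\mathcal C_\lambda$, apply (1) with prior $\mathcal N(0,\Sigma)$ and failure probability $\delta/(|\Lambda||\mathcal C_\lambda|)$. These failure probabilities sum to $\delta$. Finally, $\mathrm{KL}[\mathcal N(\bar\theta,\Sigma)\,\|\,\mathcal N(0,\Sigma)]=\frac12\bar\theta^\top\Sigma^{-1}\bar\theta$. ∎

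### B.2. Proposition 4.1 and Theorem 3.2

Work on the event of Lemma 3.1 for $\mathcal C_\lambda=\{2^r\lambda^{-1/2}I: r=0,\dots,K\}$. If $\lambda>2m$, the right side of (6) exceeds $1$, and we take $\sigma^2=\lambda^{-1/2}$.

Otherwise, let $r$ be the least nonnegative integer with

$$
2^{-r}\|\bar\theta\|_2^2\le T+\lambda^{-1/2},
$$

and set $\sigma^2=2^r\lambda^{-1/2}$. Since $\|\bar\theta\|_2^2\le nb^2$, we have $r\le K$. Moreover $\|\bar\theta\|_2^2/\sigma^2\le\sqrt\lambda\,T+1$, so (2) gives (6).

By minimality, either $r=0$ or $2^{r}<2\|\bar\theta\|_2^2/(T+\lambda^{-1/2})$. As $\lambda\le2m$, this gives (5). Theorem 3.2 is the case $T=\mathrm{NS}$. ∎

### B.3. Proposition 5.1

We use the familiar example of memorizing random labels. Let $z=(i,j,y)$ be uniform on $\{1,\dots,h\}^2\times\{\pm1\}$, and let

$$
\ell(z,W)=\tfrac12(1-y\sin W_{ij}).
$$

This is a loss on the $i$-th output of the linear network $W$ at the $j$-th basis vector. Since $y$ is an independent sign, $\mathcal L_{\mathcal D}\equiv\frac12$.

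Let $c_{ij}$ be the sum of the labels observed at $(i,j)$, divided by $m$. Then $\sum|c_{ij}|\le1$. A given sample shares its position with another one with probability at most $m/h^2=1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the samples occupy their position alone. On this event, $\sum|c_{ij}|\ge\frac12$.

Let $\bar\theta$ have entries $\pi/2$ where $c_{ij}\ge0$ and $-\pi/2$ elsewhere. Then

$$
\mathcal L_{\mathcal S}(\bar\theta+X)=\frac12-\frac12\sum_{i,j}|c_{ij}|\cos X_{ij}.
$$

Hence $\bar\theta$ is a minimizer, $\mathcal L_{\mathcal S}(\bar\theta)\le\frac14$, and the Hessian is diagonal with entries $|c_{ij}|/2\in[0,1/2]$. The inequality $1-\cos x\le x^2/2$ gives $\mathcal E(\mathbb Q)\le0$ for every $\mathbb Q$. This proves the claimed lower bound on $\mathcal L_{\mathcal D}(\mathbb Q)=\frac12$.

Finally, taking $\gamma=0$ in (3) gives $\mathrm{NS}^2\le\frac{h\pi^2}{4}\sum_{i,j}\frac{|c_{ij}|}{2}\le 4h$. ∎

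### B.4. Lemma 6.1

Let $G=\{e^{-L}\rho^r: r=0,\dots,\lceil2L/\ln\rho\rceil\}$. Then $|G|\le L/\ln(1+\epsilon)+2$ and $\max G\ge e^L$. Let $\mathcal C_\lambda$ consist of the diagonal covariances in which $W^{(l)}_{ij}$ has variance $s\,g^{(l)}_i\tilde g^{(l)}_j$, with all $g^{(l)}_i,\tilde g^{(l)}_j\in G$. There are at most $|G|^{2hd}$ of them.

For $x>0$, let $[x]$ be the least element of $G$ that is at least $\min\{x,e^L\}$. Then

$$
\min\{x,e^L\}\le[x]\le\rho\max\{x,e^{-L}\}.
$$

Given a profile with entries $v_k=p_iq_j$, set $\Sigma_{kk}=s\,[p_i]\,[q_j/s]$. Because $L\ge R$, we have $p_i\le[p_i]\le\rho p_i$. Therefore

$$
\min\{v_k,\ sp_ie^{L}\}\le\Sigma_{kk}\le\rho^2\max\{v_k,\ sp_ie^{-L}\}.
$$

Since $p_ie^L\ge\omega$ and $p_ie^{-L}\le1/\omega$, (11) follows. ∎

### B.5. Theorem 6.2

Work on the event of Lemma 3.1 for the sets of Lemma 6.1. If $\lambda>2m$, take $\Sigma=(s/\omega)I$. Then (12) is trivial, (13) follows from (10), and $\Sigma_{kk}\le b/\sqrt{M\lambda}$. Assume now that $\lambda\le2m$.

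*Choice of a profile.* Suppose that $\mathrm{NS}^*>0$. Then $\bar\theta\ne0$, and $T>0$ by (8). By (7) and $AB\le\bigl(\frac{A+B}2\bigr)^2$, some profile has $A(v)B(v)\le(1+\epsilon)(\mathrm{NS}^*)^2$. Multiplying $v$ by a constant preserves this product, so we may arrange that $B(v)=T$.

If instead $\mathrm{NS}^*=0$, take a profile with $A(v)+B(v)\le\epsilon hd/\sqrt{2m}$. In both cases, $v$ does not depend on $\lambda$, and

$$
B(v)\le T+\frac{\epsilon hd}{\sqrt\lambda},\qquad A(v)\le(1+\epsilon)\kappa\,\mathrm{NS}^*+\frac{\epsilon hd}{\sqrt\lambda}.
$$

*Rounding.* Apply Lemma 6.1 to the profile $v/\sqrt\lambda$. By (10) and (11),

$$
\frac1{\Sigma_{kk}}\le\frac{\sqrt\lambda}{v_k}+\frac{\alpha}{b^2},\qquad
\Sigma_{kk}\le\rho^2\left(\frac{v_k}{\sqrt\lambda}+\frac{\alpha}{M\lambda}\right).
$$

Multiply the first inequality by $\bar\theta_k^2\le b^2$ and the second by $f_k\le M$, and sum over $k$. As $n\alpha=\epsilon hd$,

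$$
\bar\theta^\top\Sigma^{-1}\bar\theta\le\sqrt\lambda\,T+2\epsilon hd,\qquad
\sum_kf_k\Sigma_{kk}\le\rho^2\left(\frac{(1+\epsilon)\kappa\,\mathrm{NS}^*}{\sqrt\lambda}+\frac{2\epsilon hd}{\lambda}\right).
$$

Inserting the first bound into (2) gives (12), and the second bound gives (13).

Finally, (11) and $\omega\ge1$ give $\Sigma_{kk}\le\rho^2\lambda^{-1/2}\max\{v_k,\,b/\sqrt M\}$. Hence $\|\Sigma\|_{\mathrm F}=O(\lambda^{-1/2})$. ∎
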